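\documentclass[aps,prl,preprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{thm}{Theorem}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\abs}[1]{\lvert #1\rvert}
\newcommand*{\nm}[1]{\lVert #1\rVert}
\newcommand*{\ket}[1]{\lvert #1\rangle}
\newcommand*{\bra}[1]{\langle #1\rvert}
\newcommand*{\DHL}{\Delta_{\mathrm H}}

\begin{document}
\title{Elementary Proof of the Standard Quantum Limit and the Heisenberg Limit in Function Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kura and Ueda found that a phase profile of smoothness $q$, probed by $N$ particles, has optimal estimation error of order $N^{-q/(2q+1)}$ without entanglement and $N^{-q/(q+1)}$ with it.
We give a short, self-contained proof of both limits, including their dependence on the size of the function class.
Both lower bounds follow from one overlap inequality, and differ only in whether $1-\cos G$ is bounded by $G^2/2$ or by $\abs{G}$.
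Both upper bounds follow from Parseval's identity, once the phase factor is estimated in place of the phase.
No Fisher information, tomography theorem or phase unwrapping is needed.
The argument also shows that position-localized and wavenumber-localized probes each reach the limits for every $q>0$, with no bound on the amplitude of the phase.
\end{abstract}
\maketitle

Entanglement improves the precision with which a phase can be measured.
With $N$ particles, the error falls from the \emph{standard quantum limit} (SQL) of order $N^{-1/2}$ to the \emph{Heisenberg limit} of order $N^{-1}$~\cite{GLM}.
When the phase varies in space or time, the particles must also resolve this variation, and both exponents decrease.

For Gaussian random waveforms, the modified Heisenberg limit was proved by Berry, Tsang, Hall and Wiseman~\cite{BTHW}.
Kura and Ueda~\cite{KU} replaced the prior distribution by a smoothness constraint and identified both limits in the worst case.
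Their lower bounds use a biased multiparameter Cram\'er--Rao inequality, followed by an argument about symmetric probes and phase ambiguity.
Their upper bounds use smoothing kernels of high order, pure-state tomography, and a version of Kitaev's phase estimation for functions.

In this Letter, we obtain their result without these tools, by making two changes.
First, we estimate $\psi=e^{i\varphi}$ rather than the phase $\varphi$.
A group of $\nu$ particles gives an exactly unbiased reading of $\psi(x)$ with variance at most $\pi^2/\nu^2$, so the reconstruction is linear and no phase ambiguity arises.
Second, we test optimality on disjoint bumps rather than on Fourier modes.
Each of $K$ bumps is seen by at most $N/K$ particles on average, however the probe is entangled, and this count yields both limits.
The individual devices are known, and we credit them where they appear; all the estimates we need are proved below.

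\paragraph{Setup.}
We use the model of Ref.~\cite{KU}, with lengths measured in units of the period.
Thus $\varphi$ is a real Borel function of period $1$, and $\nm{\cdot}$ is the norm of $L^2[0,1]$.
For $q>0$, write $p=\lceil q\rceil$, $m=p-1$ and $\sigma=q-m\in(0,1]$.
We call $\varphi$ \emph{admissible} if
\begin{equation}
 \nm{\varphi^{(m)}(\cdot+\epsilon)-\varphi^{(m)}}\le M\epsilon^{\sigma}
 \qquad(0<\epsilon<a),
 \label{class}
\end{equation}
where $\varphi^{(m-1)}$ is understood to be absolutely continuous if $m\ge1$.

Each of the $N$ particles has a position and an internal state $\pm$.
The gate multiplies their wavefunction by $\exp[i\sum\varphi(x_l)]$, the sum running over the particles in the state $+$.
Wavefunctions may take values in an ancilla space and may be normalized with respect to any measure on the positions.
This includes the idealized states of Ref.~\cite{KU}, in which particles have sharp or coinciding positions.
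A probe has \emph{depth} $n$ if it is a mixture of products of pure states, each factor containing at most $n$ particles.
Separable probes have depth $1$, and every probe has depth $N$.

An arbitrary joint measurement of the output produces an estimator $\tilde\varphi$, whose error $\delta$ is given by
\begin{equation}
 \delta^2=\E\int_0^1[\tilde\varphi(x)-\varphi(x)]_{2\pi}^2\,dx .
\end{equation}
Here $[\theta]_{2\pi}$ is the distance from $\theta$ to $2\pi\mathbb Z$.
The two relevant scales are
\begin{equation}
 \Delta_n=\biggl(\frac{M^{1/q}}{nN}\biggr)^{q/(2q+1)},\qquad
 \DHL=\biggl(\frac{M^{1/q}}{N}\biggr)^{q/(q+1)},
\end{equation}
which we use through the equivalent relations
\begin{equation}
 nN\Delta_n^2=(M/\Delta_n)^{1/q},\qquad N\DHL=(M/\DHL)^{1/q}.
 \label{balance}
\end{equation}

\begin{thm}
Let $q,M,a>0$. There is $N_0=N_0(q,M,a)$ such that the following hold for all $N\ge N_0$ and $1\le n\le N$.

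\emph{(i)} Position-localized probes of depth $n$ attain
\[
 \delta\le C_q\max\{\Delta_n,\DHL\}
\]
for all admissible $\varphi$, where $C_q$ depends only on $q$. So do wavenumber-localized probes of depth $n$.

\emph{(ii)} For every probe of depth $n$, every measurement and every estimator, some admissible $\varphi$ with $\abs{\varphi}\le\pi/3$ has
\[
 \delta\ge\max\biggl\{\frac{\Delta_n}{12p},\ \frac{\DHL}{46p^{3/2}}\biggr\}.
\]
\end{thm}

For large $N$ we have $\Delta_N\le\DHL\le\Delta_1$.
Hence $n=1$ gives the SQL $\Delta_1$, and $n=N$ gives the Heisenberg limit $\DHL$.
Below, ``large'' always means above a threshold that depends only on $q$, $M$ and $a$.

\paragraph{Estimation methods.}
Both methods use \emph{packets} of $\nu\le n$ particles that share one position.
Let $\ket{\ell}$ be the symmetric internal state with $\ell$ particles in $+$.
Each packet is prepared in the normalized sine state~\cite{LP,BDM,BW}
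\begin{equation}
 \ket{\chi}=\sum_{\ell=0}^{\nu}b_\ell\ket{\ell},\qquad
 b_\ell\propto\sin[(\ell+1)\alpha],\qquad \alpha=\frac{\pi}{\nu+2}.
\end{equation}
We have $b_{\ell-1}+b_{\ell+1}=2b_\ell\cos\alpha$, with $b_{-1}=b_{\nu+1}=0$.
Multiplying by $b_\ell$ and summing gives $\sum_\ell b_\ell b_{\ell+1}=\cos\alpha$.

After the gate we apply the measurement $\ket{e_t}\bra{e_t}\,dt/2\pi$, where $\ket{e_t}=\sum_\ell e^{i\ell t}\ket{\ell}$ and $0\le t<2\pi$.
For a packet at $x$, the outcome has density $\abs{\sum_\ell b_\ell e^{i\ell(\varphi(x)-t)}}^2/2\pi$, so that $\E e^{it}=\psi(x)\cos\alpha$.
Rescaling removes the bias (cf.\ Ref.~\cite{ACGN}), and the \emph{reading} $Z=e^{it}/\cos\alpha$ satisfies
\begin{equation}
 \E Z=\psi(x),\qquad
 \E\abs{Z-\psi(x)}^2=\tan^2\alpha\le v:=\frac{\pi^2}{\nu^2}.
 \label{reading}
\end{equation}
The inequality uses $\sin\alpha\le\alpha$ and $\cos\alpha\ge1-2\alpha/\pi$.

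From the readings we shall build an estimate $g$ of $\psi$ and output $\tilde\varphi=\arg g$, with $\arg0=0$.
The distance from $\psi(x)$ to a ray making an angle $\theta\in[0,\pi]$ with it is $\sin\theta$ if $\theta\le\pi/2$, and $1$ otherwise.
In both cases it is at least $\theta/\pi$, whence
\begin{equation}
 \delta^2\le\pi^2\,\E\nm{g-\psi}^2 .
 \label{arg}
\end{equation}

Smoothness enters only through the Fourier tail of $\psi$.
For $f=\sum_k f_ke^{2\pi ikx}$, let $P_Kf$ be the part with $\abs{k}<K$, and put $T_K(f)=\nm{f-P_Kf}$.
Parseval's identity reads
\[
 \nm{f(\cdot+\epsilon)-f}^2=\sum_k(2-2\cos2\pi k\epsilon)\abs{f_k}^2 .
\]
For $\abs{k}\ge K$, the mean of $2-2\cos 2\pi k\epsilon$ over $0<\epsilon<1/K$ is at least $2-1/\pi>1$.
This proves the classical Jackson inequality
\begin{equation}
 T_K(f)\le\sup_{0<\epsilon<1/K}\nm{f(\cdot+\epsilon)-f}.
 \label{jackson}
\end{equation}
We claim that there is a power of two $K_0=K_0(q,M,a)$ such that
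\begin{equation}
 T_K(\psi)\le2^qMK^{-q}\qquad(K=K_0,2K_0,4K_0,\dots).
 \label{tail}
\end{equation}
For $q\le1$, this follows from \eqref{class} and \eqref{jackson} as soon as $K\ge1/a$, because $\abs{e^{i\theta}-e^{i\theta'}}\le\abs{\theta-\theta'}$.
We prove \eqref{tail} for $q>1$ after the lower bounds.
Every other step is written for all $q>0$.

\paragraph{Position-state method.}
Put $J=2K-1$, draw $u$ uniformly from $[0,1)$, and place $r$ packets at each of the sites $x_j=u+j/J$, $j=1,\dots,J$.
Let $\bar Z_j$ be the mean reading at $x_j$.
We take for $g$ the trigonometric polynomial with coefficients
\[
 g_k=\frac1J\sum_{j=1}^J\bar Z_je^{-2\pi ikx_j}\qquad(\abs{k}<K).
\]
By \eqref{reading}, given $u$, the coefficient $g_k$ has variance at most $v/(rJ)$ and mean
\[
 \frac1J\sum_{j=1}^J\psi(x_j)e^{-2\pi ikx_j}=\sum_{l\in\mathbb Z}\psi_{k+lJ}\,e^{2\pi ilJu},
\]
where the equality holds in $L^2(du)$.
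Averaging over $u$ gives $\E\abs{g_k-\psi_k}^2\le v/(rJ)+\sum_{l\ne0}\abs{\psi_{k+lJ}}^2$.
As $k$ runs over the band $\abs{k}<K$, each wavenumber outside the band appears exactly once in these sums.
Adding the truncation error $T_K(\psi)^2$, we obtain
\begin{equation}
 \E\nm{g-\psi}^2\le2T_K(\psi)^2+v/r
 \label{PS}
\end{equation}
from fewer than $2rK$ packets.

\paragraph{Wavenumber-state method.}
Now every packet is prepared in the zero-wavenumber state $\int_0^1dx\,\ket{x}^{\otimes\nu}\otimes\ket{\chi}$.
After the gate we measure its position and then take its reading.
This gives independent pairs $(x_j,Z_j)$, where $x_j$ is uniform and $Z_j$ obeys \eqref{reading} at $x_j$.

We process these data by the residual-correction scheme of Monte Carlo approximation~\cite{WW,Krieg}.
The following calculation is that of Ref.~\cite{Krieg}, with noise added.
Set $A=8\cdot4^p$ and $g^{(K_0)}=0$.
For $K=2K_0,4K_0,\dots$, take $J=ArK/2$ fresh pairs and define
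\begin{equation}
 g^{(K)}(x)=g^{(K/2)}(x)+\sum_{\abs{k}<K}\frac{e^{2\pi ikx}}{J}
 \sum_{j=1}^J\bigl[Z_j-g^{(K/2)}(x_j)\bigr]e^{-2\pi ikx_j}.
\end{equation}
Given the earlier stages, the terms of the inner sum are independent, with mean $\psi_k-g^{(K/2)}_k$ and second moment at most $\nm{\psi-g^{(K/2)}}^2+v$.
Each coefficient of $g^{(K)}$ in the band is therefore unbiased for $\psi_k$, and those outside the band vanish.
Hence $E_K=\E\nm{g^{(K)}-\psi}^2$ obeys
\[
 E_K\le T_K(\psi)^2+\frac{2K}{J}(E_{K/2}+v)
 \le4^qM^2K^{-2q}+\frac{E_{K/2}}{2\cdot4^q}+\frac{v}{2r}.
\]
For $y_K=K^{2q}(E_K-v/r)$, this implies $y_K\le4^qM^2+y_{K/2}/2$, starting from $y_{K_0}\le K_0^{2q}$.
Summing a geometric series shows that, for $c>0$,
\begin{equation}
 y_{2K}\le c+\tfrac12y_K\ \text{ for }K=K_0,2K_0,\dots
 \quad\Longrightarrow\quad
 y_K\le2c+\frac{K_0}{K}\,y_{K_0}.
 \label{halving}
\end{equation}
Thus, for every large power of two $K$, at most $ArK$ packets in total yield
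\begin{equation}
 \E\nm{g-\psi}^2\le3\cdot4^qM^2K^{-2q}+\frac{\pi^2}{r\nu^2}.
 \label{tradeoff}
\end{equation}
By \eqref{tail} and \eqref{PS}, the same statement holds for the position-state method.

One choice of parameters now serves both methods and both limits.
Let $\Delta=\max\{\Delta_n,\DHL\}$, which tends to zero uniformly in $n$ as $N\to\infty$, and set
\[
 \nu=\min\{n,\lceil1/\Delta\rceil\},\qquad r=\lceil(\nu\Delta)^{-2}\rceil .
\]
Then $1/(r\nu^2)\le\Delta^2$.
If $n\ge1/\Delta$, we have $r=1$ and $r\nu\le2/\Delta$; otherwise $\nu=n$ and $r\nu\le2/(n\Delta^2)$.
In either case \eqref{balance} gives $N/(r\nu)\ge\frac12(M/\Delta)^{1/q}$.
Let $K$ be the largest power of two with $ArK\nu\le N$, and discard any spare particles.
Then $K\ge(M/\Delta)^{1/q}/(4A)$, which is large when $N$ is.
Equations \eqref{arg} and \eqref{tradeoff} give
\[
 \delta^2\le\pi^2\bigl[3(8A)^{2q}+\pi^2\bigr]\Delta^2 ,
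\]
which is part (i).

\paragraph{Optimality of the SQL.}
We use Assouad's hypercube method~\cite{Assouad,Tsybakov}.
Let $K$ now be any positive integer, and divide $[0,1)$ into equal intervals $I_1,\dots,I_K$.
For a height $0<h\le\pi/3$ and signs $s\in\{\pm1\}^K$, define
\begin{equation}
 \varphi_s(x)=s_jh\sin^p(\pi Kx)\qquad(x\in I_j).
\end{equation}
Expanding $\sin^p$ in exponentials shows that $\abs{\varphi_s^{(l)}}\le h(\pi pK)^l$ inside each interval, for every $l$.
The derivatives of order $0,\dots,m$ vanish at the endpoints, so the pieces join and
\[
 \abs{\varphi_s^{(m)}(x+\epsilon)-\varphi_s^{(m)}(x)}
 \le h(\pi pK)^m\min\{2,\pi pK\epsilon\}\le2h(\pi pK)^q\epsilon^\sigma .
\]
Hence every $\varphi_s$ is admissible if
\begin{equation}
 2h(\pi pK)^q\le M.
 \label{admissible}
\end{equation}

It suffices to bound from below the mean $\bar\delta^2$ of $\delta^2$ over all $s$.
This mean is linear in the density operator of the probe, so we may assume that the probe is a product of pure states of at most $n$ particles each.
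Let $s'$ be $s$ with its $j$th sign reversed, and let $F_j$ be the modulus of the overlap of the two output states.
Since the gate is a multiplication operator,
\begin{equation}
 F_j=\prod_B\bigl\lvert\langle e^{iG_{Bj}}\rangle\bigr\rvert,
 \qquad\abs{G_{Bj}}\le2hN_{Bj}.
\end{equation}
Here $B$ labels the factors of the probe, and $\langle\cdot\rangle$ is the expectation in the probe.
The number $N_{Bj}\le n$ counts the particles of $B$ that lie in $I_j$ with internal state $+$, and $G_{Bj}$ is the sum of $2h\sin^p(\pi Kx_l)$ over those particles.
In particular, $F_j$ does not depend on $s$.

We first show that large overlaps force a large error.
Define a pseudometric by $d_j(f,f')^2=\int_{I_j}[f-f']_{2\pi}^2\,dx$.
Since $2h\le\pi$ and $\int_0^1\sin^{2p}(\pi x)\,dx=\frac12\cdot\frac34\cdots\frac{2p-1}{2p}\ge\frac1{2p}$, every $\tilde\varphi$ satisfies
\begin{equation}
 h\sqrt{2/(pK)}\le d_j(\varphi_s,\varphi_{s'})\le d_j(\tilde\varphi,\varphi_s)+d_j(\tilde\varphi,\varphi_{s'}).
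 \label{triangle}
\end{equation}
Let $w_s$ be the density of the measurement outcome under $\varphi_s$, with respect to a common measure.
Inserting the resolution of the identity given by the measurement into the overlap and applying the Cauchy--Schwarz inequality gives the standard bound $F_j\le\int\sqrt{w_sw_{s'}}$~\cite{FC}.
Now integrate \eqref{triangle} against $\sqrt{w_sw_{s'}}$ and apply Cauchy--Schwarz to each term on the right:
\[
 h\sqrt{2/(pK)}\,F_j\le\sqrt{R_{sj}}+\sqrt{R_{s'j}},\qquad
 R_{sj}=\int w_s\,d_j(\tilde\varphi,\varphi_s)^2 .
\]
The mean of $R_{sj}$ over $s$ and $j$ is $\bar\delta^2/K$, so by concavity the mean of the right-hand side is at most $2\bar\delta/\sqrt K$.
Moreover, $\abs{\langle e^{iG}\rangle}\ge\langle\cos G\rangle$, and $\prod_B z_B\ge1-\sum_B(1-z_B)$ for $z_B\in[0,1]$.
We arrive at the inequality behind both limits:
\begin{equation}
 \bar\delta\ge\frac{h}{\sqrt{2p}}\cdot\frac1K\sum_jF_j
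 \ge\frac{h}{\sqrt{2p}}\biggl(1-\frac1K\sum_{B,j}\langle1-\cos G_{Bj}\rangle\biggr).
 \label{master}
\end{equation}

Suppose that $1-\cos G_{Bj}\le2\gamma N_{Bj}$ for a number $\gamma\ge1/N$.
The intervals are disjoint, so $\sum_{B,j}N_{Bj}\le N$, and the choice $K=\lceil4N\gamma\rceil$ makes the last factor in \eqref{master} at least $1/2$.
Also $\pi K\le5\pi N\gamma\le16N\gamma$.
In view of \eqref{admissible}, some admissible $\varphi_s$ then has
\begin{equation}
 \delta\ge\frac{h}{\sqrt{8p}},\qquad\text{provided that}\quad 2h(16pN\gamma)^q\le M .
 \label{criterion}
\end{equation}

The bound $1-\cos G\le G^2/2$, together with $N_{Bj}\le n$, allows $\gamma=nh^2$.
Take $h=\Delta_n/(4\sqrt p)$.
By \eqref{balance}, $16pN\gamma=(M/\Delta_n)^{1/q}$, so the proviso in \eqref{criterion} reads $2h\le\Delta_n$ and is met.
Since $\Delta_n\le\Delta_1\to0$, the conditions $h\le\pi/3$ and $\gamma\ge1/N$ hold for large $N$.
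Therefore
\begin{equation}
 \delta\ge\frac{\Delta_n}{4\sqrt8\,p}\ge\frac{\Delta_n}{12p},
\end{equation}
which for $n=1$ is the SQL.

\paragraph{Optimality of the Heisenberg limit.}
The bound $1-\cos G\le\abs{G}$ allows $\gamma=h$, whatever the depth.
Take $h=\DHL/(16p)$.
By \eqref{balance}, $16pN\gamma=(M/\DHL)^{1/q}$, so the proviso in \eqref{criterion} reads $2h\le\DHL$ and is met.
Again $h\le\pi/3$ and $\gamma\ge1/N$ for large $N$.
Therefore
\begin{equation}
 \delta\ge\frac{\DHL}{16\sqrt8\,p^{3/2}}\ge\frac{\DHL}{46p^{3/2}},
\end{equation}
and part (ii) is proved.

\paragraph{Extension to smoother functions.}
It remains to prove the tail bound \eqref{tail} for $q>1$.
From \eqref{class} and \eqref{jackson} we obtain
\begin{align*}
 T_K(\varphi')&\le K^{1-m}\,T_K(\varphi^{(m)})\le MK^{1-q}\qquad(K\ge1/a),\\
 \nm{\varphi'}&=T_1(\varphi')\le T_1(\varphi^{(m)})\le M\lceil1/a\rceil .
\end{align*}
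The second line uses that $\varphi'$ has mean zero, and that a shift by $\epsilon<1$ splits into $\lceil1/a\rceil$ shifts shorter than $a$.

We split the product in $\psi'=i\varphi'\psi$ into low and high wavenumbers, as is usual in harmonic analysis.
The function $(P_K\varphi')(P_K\psi)$ contains only wavenumbers $\abs{k}<2K$.
Moreover, $\abs{\psi}=1$, and $\abs{P_K\varphi'}\le\sqrt{2K}\,\nm{\varphi'}$ by Cauchy--Schwarz.
Hence
\begin{align*}
 4\pi K\,T_{2K}(\psi)\le T_{2K}(\varphi'\psi)
 &\le\nm{\varphi'\psi-(P_K\varphi')(P_K\psi)}\\
 &\le T_K(\varphi')+\sqrt{2K}\,\nm{\varphi'}\,T_K(\psi).
\end{align*}
For $y_K=K^qT_K(\psi)$ and large $K$, this gives
\[
 y_{2K}\le\frac{2^qM}{4\pi}\Bigl(1+\lceil1/a\rceil\sqrt{2/K}\,y_K\Bigr)
 \le\frac{2^qM}{4\pi}+\frac{y_K}{2}.
\]
Apply \eqref{halving} from a fixed large power of two $K_1$, where $y_{K_1}\le K_1^q$ because $\nm{\psi}=1$.
It follows that $y_K\le2^qM$ for all large powers of two $K$.
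This is \eqref{tail}, and the proof of the theorem is complete.

\paragraph{Comparison with earlier derivations.}
The theorem contains the limits of Ref.~\cite{KU}, with the same function class, error measure and dependence on $M$ and $N$.
As there, the statement is for large $N$.
For $\nu=1$ our packets are the probes used there.
For $\nu>1$ the sine state replaces the GHZ state, which records $e^{i\nu\varphi}$ rather than $e^{i\varphi}$.
That factor is the source of the phase ambiguity in Ref.~\cite{KU}, and of the obstacle met there in reaching the Heisenberg limit with wavenumber states for $q>1$.
Neither arises here.
Our position-state method also does not need the assumption $\abs{\varphi}\le\pi/3$ made there.

Nothing is lost in the explicit lower-bound constants.
Those stated in Ref.~\cite{KU} are $c_1=\frac{q}{2(2q+1)^2}(q/c_0)^{2q/(2q+1)}$ and $c_2=(c_1/\pi)^{(2q+1)/(q+1)}$, with a constant $c_0$ that is at least $2q$.
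For $q\le1$, they satisfy $c_1\le1/16$ and $c_2\le1/(16\pi)$.
For $q>1$, they satisfy $c_1\le2^{-2/3}/(8p)$ and $c_2\le(12\pi p)^{-3/2}$.
In both ranges the constants in part (ii) are larger.

The closest earlier argument is that of Ref.~\cite{BTHW} for Gaussian waveforms.
It bounds the overlap by a linear estimate of the cosine, following Ref.~\cite{Tsang}, and inserts the result in a quantum Bell--Ziv--Zakai inequality.
It then attains the limit by sampling and interpolation, with an aliasing term like that in \eqref{PS}.
The count of $N/K$ particles per unknown appears in the Heisenberg limit for $K$ independent phases~\cite{GD}, and a similar averaging underlies the lower bound for quantum search~\cite{BBBV}.
Our contribution is to combine these ideas into a complete worst-case proof, together with the observation \eqref{tail} that passing from $\varphi$ to $e^{i\varphi}$ costs asymptotically only a factor depending on $q$.

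\paragraph{Conclusion and outlook.}
We have derived the SQL and the Heisenberg limit of function estimation from one unbiased reading, Eq.~\eqref{reading}, and one overlap inequality, Eq.~\eqref{master}.
The two bounds match at every entanglement depth.
The optimal error decreases as $n^{-q/(2q+1)}$ until $n$ is of order $1/\DHL$, and further entanglement improves it by at most a constant factor.
We have not optimized the prefactors, and the argument does not decide whether position and wavenumber states share the same sharp constant.

\end{document}
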